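# Adaptive density deconvolution for circular data on a closed curve, with unknown symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circular random variable $X$ with density $g$ is observed through independent copies of $Z=\Gamma(X)+\varepsilon$. Here $\Gamma$ is a known analytic closed curve in $\mathbb R^d$, and $\varepsilon$ is an independent error whose law is symmetric and otherwise unknown. There are no replicates and no sample of errors. We build a fully data-driven estimator of $g$ and bound its integrated quadratic risk, non-asymptotically, for every symmetric error law. Rates follow for almost every curve when $d\ge3$, and for the unit circle of the plane when $g$ is not $\pi$-periodic. If $g$ has Sobolev regularity $\alpha>1/2$, the risk is then always $O((\ln\ln n/\ln n)^{2\alpha})$. It is $O((\ln n)^{-2\alpha/\delta})$ for super smooth errors of order $\delta\le1$. For ordinary smooth errors of order $\gamma>d-1$ it is $O(n^{-2\alpha/(2\alpha+2\gamma+2-d)})$, if $\alpha>(d-1)/2$ and the error density satisfies a boundedness condition. For Laplace-type, isotropic stable and Gaussian errors, these rates cannot be improved even when the error law is known. When $\delta>1$, this lower bound assumes that $\Gamma$ is a trigonometric polynomial.

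## 1. Introduction

We study the estimation of the density $g$ of a circular random variable $X$ from independent copies of

$$Z=\Gamma(X)+\varepsilon, \tag{1}$$

where $\Gamma$ is a known closed curve in $\mathbb R^d$ and the error $\varepsilon$ is independent of $X$. All that is known about the error is that $\varepsilon$ and $-\varepsilon$ have the same law. When $d=2$ and $\Gamma(\theta)=e^{i\theta}$, (1) is the circular structural model. When $\Gamma(\theta)$ is the vector of samples of a periodic template shifted by $\theta$, $g$ is the density of the random shifts.

We first recall what is known when the error itself lives on the circle. Efromovich (1997) obtains sharp minimax results for super smooth errors. Comte and Taupin (2003), whose paper is our starting point, adapt to the regularity of $g$ by model selection when the error density is known. Efromovich (1997), Johannes and Schwarz (2013) and Johannes and Loizeau (2021) allow an unknown error density, but they need a second sample, drawn from the errors.

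With a single sample, some structure must separate the signal from the error. On the real line, Butucea and Matias (2005) assume that the error law is known up to its scale, and find slower rates than for a known law. Delaigle and Hall (2016) use the fact that a symmetric error with a positive characteristic function does not change the phase of the characteristic function of the signal. Since the phase does not determine a law in general, they select the law with the smallest variance. Gassiat, Le Corff and Lehéricy (2022) treat multivariate signals when the error has two independent blocks of coordinates. Their rates are powers of $\ln\ln n/\ln n$.

In the circular structural model, Goldenshluger (2002) computes the exact asymptotic minimax risk for known normal errors. It has order $(\ln\ln n/\ln n)^{2\alpha}$ on Sobolev classes, and he obtains the same rate for a variety of other errors. This is summarized, in Comte and Taupin (2003) and elsewhere, by saying that the minimax rate does not depend on the error density. Capitao-Miniconi and Gassiat (2023) attain this rate with unknown errors having independent coordinates.

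In the present work we show that polynomial rates are possible in Model (1), and that knowing the error law is not needed to attain them. We use the phase, as Delaigle and Hall do. It yields an equation for $g$ which is linear, a fact familiar for finite sequences in signal processing (Hayes, Lim and Oppenheim (1980)). The main step is a stability theorem for this equation, which rests on the geometry of the chords of $\Gamma$. It holds for almost every analytic curve in dimension $d\ge3$, and for the circle when $g$ is not $\pi$-periodic.

Both the ill-posedness of the equation and its noise level can then be estimated from the data. This gives a single estimator, which depends only on $\Gamma$ and the sample, and which has the rates of Table 1 under the conditions listed there. We prove matching lower bounds, for a known error law, under complementary conditions on that law. On the circle, Goldenshluger's rate is thus an upper bound for every symmetric error. It is the minimax rate for stable errors of index greater than one, but not for Cauchy or Laplace errors.

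Our assumptions and those of Capitao-Miniconi and Gassiat are not nested. They allow asymmetric errors, $\pi$-periodic densities, and an unknown centre and radius. We allow dependent coordinates, errors without moments, and general space curves.

Section 2 describes the curves, the assumptions and the estimators. The results are stated in Section 3 and proved in Section 4.

## 2. Description of the problem

### 2.1. About circular data on a curve

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and let $\mu$ be its uniform probability measure. Densities, the norm $\|\cdot\|$ and the scalar product $\langle\cdot,\cdot\rangle$ refer to $\mu$, or to $\mu^{\otimes2}$ on $\mathbb T^2$. Put $e_k(\theta)=e^{ik\theta}$. The letters $c,C$ denote positive constants which may change from line to line.

Throughout, $\Gamma:\mathbb T\to\mathbb R^d$ is real-analytic and one-to-one, and $\Gamma'$ does not vanish. For $u\in L^2(\mu)$ and $t\in\mathbb R^d$, let

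$$u^*(t)=\int e^{it\cdot\Gamma(\theta)}u(\theta)\,\mu(d\theta).$$

Thus $g^*$ is the characteristic function of $\Gamma(X)$. Parseval's identity and a shift of the contour of integration give

$$\sum_k|e_k^*(t)|^2=1,\qquad |e_k^*(t)|\le \exp\{C|t|-c|k|\}. \tag{2}$$

We may therefore fix $q\ge1$, depending only on $\Gamma$, such that for $n\ge3$ and $R\ge1$,

$$\sum_{|k|>q(R+\ln n)}|e_k^*(t)|^2\le n^{-4}\quad\text{whenever } |t|\le R. \tag{3}$$

The *chord map* is $\Delta(a,b)=\Gamma(a)-\Gamma(b)$. A pair $(a,b)$ is *simple* if no other pair has the same image under $\Delta$. Rates will be obtained for two kinds of curves.

**C1** $d=2$ and $\Gamma(\theta)=(\cos\theta,\sin\theta)$.

**C2** $d\ge3$, the curve is not contained in a plane, and $\Gamma',\Gamma''$ are everywhere linearly independent. Moreover, for every $b$, the pair $(a,b)$ is simple for almost every $a$.

The curve $(e^{i\theta},e^{2i\theta})$ in $\mathbb R^4$ satisfies C2, because a nonzero chord determines both $e^{ia}-e^{ib}$ and $e^{ia}+e^{ib}$. So does any analytic curve which has this one as an affine image. In fact C2 is generic.

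**Proposition 2.1.** *Let $d\ge3$ and let $\Gamma_0:\mathbb T\to\mathbb R^d$ be any real-analytic map. For Lebesgue-almost every $\mathbb R^d$-valued trigonometric polynomial $P$ of degree at most 3, the curve $\Gamma_0+P$ is one-to-one and satisfies C2.*

### 2.2. Model and assumptions

To lighten the notation, the sample size is $2n$. We denote by $f_\varepsilon^*$ the characteristic function of $\varepsilon$, whether or not $\varepsilon$ has a density $f_\varepsilon$.

**A1** $Z_1,\dots,Z_{2n}$ are independent copies of (1), with $X$ and $\varepsilon$ independent.

**A2** The law of $\varepsilon$ is symmetric, that is, $f^*_\varepsilon$ is real.

**A3** The density $g$ belongs to $L^2(\mu)$.

The general risk bound needs nothing more. For the rates, we use the classes

$$\mathcal S_\alpha(A,\nu)=\Big\{g\text{ density}:\ \sum_k|k|^{2\alpha}|\langle g,e_k\rangle|^2\le A,\ \ \|g-g(\cdot+\pi)\|\ge\nu\Big\}. \tag{4}$$

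**A4** $g\in\mathcal S_\alpha(A,\nu)$ with $\alpha>1/2$, and either C1 holds and $\nu>0$, or C2 holds and $\nu\ge0$.

Under A4, $\|g\|_\infty$ is bounded in terms of $\alpha$ and $A$. The faster rates require conditions on the errors, which the estimator does not use.

**A5** There are $A_0,\ell>0$, $\gamma\ge1/2$, $B,\delta\ge0$, and a measurable set $E$ whose intersection with every cube of side $\ell$ has measure at least one, such that
$$|f_\varepsilon^*(t)|\ge A_0(1+|t|)^{-\gamma}\exp\{-B|t|^\delta\}\quad\text{for }t\in E.$$

**A6** The error has a density, and $\sup_z\int f_\varepsilon(z-\Gamma(\theta))\,\mu(d\theta)\le A_1$.

The errors are called ordinary smooth when $\delta=0$ and super smooth when $\delta>0$. Since $E$ need not be the whole space, $f^*_\varepsilon$ may vanish, as it does for the uniform law on a cube. Assumption A6 holds when $f_\varepsilon(y)\le C(1+|y|^{-s})$ for some $s<1$. For any symmetric law, we also fix $r_0\in(0,1]$ such that $f_\varepsilon^*\ge1/2$ on $\{|t|\le r_0\}$.

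### 2.3. The projection spaces and the estimators

Let $S_m$ be the space of real trigonometric polynomials of degree at most $m$. Let $u_m$ be the projection of $u$ on $S_m$, and $\Pi_mu=u-u_m$. For real $u$ and $z\in\mathbb R^d$, define

$$Y_zu(t)=\operatorname{Im}\big(e^{it\cdot z}\,\overline{u^*(t)}\big),\qquad T_1=\frac1n\sum_{i\le n}Y_{Z_i},\qquad T_2=\frac1n\sum_{i>n}Y_{Z_i}. \tag{5}$$

By A1 and A2, the operators $T_1$ and $T_2$ have the same expectation $T$, given by

$$Tu=f_\varepsilon^*\,\Psi_u,\qquad \Psi_u=\operatorname{Im}\big(g^*\,\overline{u^*}\big). \tag{6}$$

In particular $Tg=0$. This is the equation that we solve.

With $w_k=(1+|k|)^{-1}\ln^{-2}(e+|k|)$, introduce the known weight

$$W(t)=\Big(\frac1{1+|t|}+\sum_kw_k|e_k^*(t)|^2\Big)^{-1}. \tag{7}$$

By (2), $1/2\le W(t)\le1+|t|$. Let $(\cdot,\cdot)_R$ and $|\cdot|_R$ be the scalar product and the norm of the real space $L^2(\{|t|\le R\},W(t)dt)$.

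A *model* is a pair of integers $p=(m,R)$ with $1\le m\le R\le n^{1/d}$. For such a pair, put $N=\lceil q(R+\ln n)\rceil$ and

$$\mathcal C_m=\Big\{u\text{ real}:\int u\,d\mu=0,\ \|u\|=1,\ \|\Pi_mu\|\le\tfrac12\Big\},\qquad \hat\lambda_p=\min_{u\in\mathcal C_m\cap S_N}|T_1u|_R^2. \tag{8}$$

The model is *admissible* if $\hat\lambda_p\ge R^d(\ln n)^2/n$. In that case, $\hat g_p$ is the element of $S_N$ with integral one which solves

$$(T_1u,T_2\hat g_p)_R+\hat\lambda_p\langle\Pi_mu,\Pi_m\hat g_p\rangle=0\quad\text{for all }u\in S_N\text{ with }\int u\,d\mu=0. \tag{9}$$

If this square linear system is singular, we set $\hat g_p=1$. The system is an empirical version of the normal equations of the contrast $|Tv|_R^2+\lambda\|\Pi_mv\|^2$. Using one half of the sample for each factor avoids the bias caused by squaring an empirical operator.

### 2.4. The aim of the study

The risk of $\hat g_p$ depends on the bias $\|g-g_m\|$ and on two unknown quantities,

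$$\lambda(m,R)=\inf_{u\in\mathcal C_m}|Tu|_R^2,\qquad \sigma_R^2=\sup_{|\psi|_R=1}\mathbb E\,(Y_Zg,\psi)_R^2. \tag{10}$$

The first measures the ill-posedness and the second the noise level. The variance term will be of order $\sigma_R^2(R+\ln n)/(n\lambda(m,R))$.

We have two tasks: to realize the trade-off between bias and variance from the data, and to bound $\lambda(m,R)$ from below. The idea for the second is that $2i\Psi_u$ is the Fourier transform of the image, under the chord map, of the measure with density $g(a)u(b)-g(b)u(a)$. If almost all pairs are simple, this image vanishes only when $u$ is proportional to $g$. A quantitative form of this remark leads to the following rates.

| Errors | Conditions besides A1–A4 | Rate |
|---|---|---|
| ordinary smooth | A5 with $\delta=0$ and $\gamma>d-1$; A6; $\alpha>(d-1)/2$ | $n^{-2\alpha/(2\alpha+2\gamma+2-d)}$ |
| super smooth | A5 with $0<\delta\le1$ | $(\ln n)^{-2\alpha/\delta}$ |
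| any symmetric law | none | $(\ln\ln n/\ln n)^{2\alpha}$ |

*Table 1. Rates of the adaptive estimator.*

## 3. The results

For a nonnegative operator $\Sigma$ of finite rank, put $V(\Sigma)=(\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\ln n)^{1/2}$. Let $\mathsf P_R$ be the orthogonal projection on $T_1S_N$ for $(\cdot,\cdot)_R$. For an admissible model, define

$$\hat\zeta_i=\mathsf P_RY_{Z_i}\hat g_p,\qquad\hat\Sigma_p=\frac1n\sum_{i>n}\hat\zeta_i\otimes\hat\zeta_i,\qquad \operatorname{pen}(p)=\frac{50\,V(\hat\Sigma_p)}{(n\hat\lambda_p)^{1/2}}. \tag{11}$$

We select a model by pairwise comparisons, following the idea of Goldenshluger and Lepski (2011). Let $\hat p$ minimize, over the admissible models,

$$\operatorname{crit}(p)=\max_{p'=(m',R')\text{ admissible},\ m'\ge m}\big[\|\hat g_p-\hat g_{p'}\|-\operatorname{pen}(p')\big]_++\operatorname{pen}(p). \tag{12}$$

The estimator $\tilde g$ is the projection of $\hat g_{\hat p}$ on the ball $\{\|v\|\le\sqrt n\}$. If no model is admissible, $\tilde g=1$.

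**Theorem 3.1.** *Consider Model (1) under A1–A3. For all $n\ge3$,*

$$\mathbb E\|\tilde g-g\|^2\le C\inf\Big\{\|g-g_m\|^2+\frac{\sigma_R^2\,(R+\ln n)}{n\,\lambda(m,R)}\Big\}+\frac Cn, \tag{13}$$

*where the infimum is over the models such that $\lambda(m,R)\ge4R^d(\ln n)^2/n$. The constant $C$ depends only on $\Gamma$ and on an upper bound for $\|g\|$.*

The next theorem is the stability result.

**Theorem 3.2.** *Under A1–A4, there is an integer $K$, depending only on $\Gamma,\alpha,A,\nu$, such that the following bounds hold for all $m\ge m_0$.*

*1) For every symmetric error law, $\lambda(m,Km)\ge\exp\{-Cm\ln m\}$.*

*2) Under A5, $\lambda(m,Km)\ge c\,m^{d-1-2\gamma}\exp\{-Cm^\delta\}$.*

*The constants $m_0,c,C$ depend only on $\Gamma,\alpha,A,\nu$, and on $r_0$ in case 1) or the constants of A5 in case 2).*

**Corollary 3.1.** *Under A1–A4 and the conditions of any row of Table 1, the risk $\mathbb E\|\tilde g-g\|^2$ is at most a constant times the rate of that row. The constant is uniform over $\mathcal S_\alpha(A,\nu)$. It depends on the error law only through the constants of the assumptions listed in that row, or through $r_0$ in the last row.*

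We now compare $\tilde g$ with estimators which know the error law. For a fixed law, let
$$\mathcal R_n=\inf_{\hat g}\sup_{g\in\mathcal S_\alpha(A,\nu)}\mathbb E\|\hat g-g\|^2 .$$

**Theorem 3.3.** *Assume A1, and let $\alpha>1/2$, $A>0$, $0\le\nu\le1/2$ and $\nu^2\le A$. For $n$ large enough, the following bounds hold.*

*1) Suppose that $|f_\varepsilon^*(t)|\le C(1+|t|)^{-\gamma}$ with $\gamma>d-1$, and that $\varepsilon$ has a density bounded away from zero on compact sets. Suppose also that, outside a compact set, $f_\varepsilon$ is smooth and its derivatives of order at most $\lceil\gamma\rceil$ are bounded in modulus by $Cf_\varepsilon$. Then $\mathcal R_n\ge c\,n^{-2\alpha/(2\alpha+2\gamma+2-d)}$.*

*2) Suppose that $|f_\varepsilon^*(t)|\le C\exp\{-B|t|^\delta\}$ with $B>0$ and $0<\delta\le1$, and that $\varepsilon$ has a moment of some positive order. Then $\mathcal R_n\ge c(\ln n)^{-2\alpha/\delta}$.*

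*3) Suppose that the conditions of 2) hold with $\delta>1$ instead, and that $\Gamma$ is a trigonometric polynomial. Then $\mathcal R_n\ge c(\ln\ln n/\ln n)^{2\alpha}$.*

**Remark 3.1.** The upper and lower bounds apply together to the standard errors. The Laplace-type law with $f_\varepsilon^*(t)=(1+|t|^2)^{-\gamma/2}$ has density $c|y|^\beta K_\beta(|y|)$, where $\beta=(\gamma-d)/2$ and $K_\beta$ is the modified Bessel function. For $\gamma>d-1$, it satisfies A5 and A6. It also satisfies the conditions of case 1), since $(r^{\beta}K_\beta(r))'=-r^{\beta}K_{\beta-1}(r)$ and the ratios $K_{\beta'}/K_\beta$ are bounded on $[1,\infty)$. The stable laws with $f^*_\varepsilon(t)=\exp\{-B|t|^\delta\}$ fall under cases 2) and 3), and nondegenerate Gaussian laws under case 3). For all these errors, under the stated conditions on $\alpha$ and $\Gamma$, ignoring both the error law and the regularity of $g$ costs at most a constant factor.

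**Remark 3.2.** On the circle, with any $\alpha>1/2$ and any small $\nu>0$, the minimax rate is $n^{-\alpha/(\alpha+2)}$ for bivariate Laplace errors ($\gamma=2$). It is $(\ln n)^{-2\alpha}$ for Cauchy errors and $(\ln\ln n/\ln n)^{2\alpha}$ for normal errors, the last order being that of Goldenshluger (2002). The same estimator $\tilde g$ attains all three.

**Remark 3.3.** Under C1, the condition $\nu>0$ cannot be dropped from a statement covering all symmetric errors. If $X_1$ and $X_2$ are independent with distinct $\pi$-periodic densities, both terms of $e^{iX_1}+e^{iX_2}$ are symmetric, and either may be the error. Under C2, no such condition is needed.

**Remark 3.4.** The condition $\alpha>(d-1)/2$ ensures that the optimal model is admissible. It is no further restriction when $d=2$, and we do not know whether it is necessary when $d\ge3$. Unknown curves, general plane curves and dependent observations are not treated here.

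## 4. Proofs

### 4.1. Preliminary bounds

The first lemma is a form of the trace inequality of Agmon and Hörmander (1976).

**Lemma 4.1.** *Let $j\in\{1,2\}$, let $\mathcal V\subset\mathbb T^j$ be open, and let $y:\mathcal V\to\mathbb R^d$ be continuous with $|y(s)-y(s')|\ge c\operatorname{dist}(s,s')$. Then, for $R\ge1$,*
$$\int_{|t|\le R}\Big|\int_{\mathcal V}e^{it\cdot y}H\,d\mu^{\otimes j}\Big|^2dt\le CR^{d-j}\|H\|^2 .$$

*Proof.* Bound the indicator of the ball by $\exp\{1-|t|^2/R^2\}$ and integrate in $t$. This gives a quadratic form in $H$ with kernel $CR^d\exp\{-R^2|y(s)-y(s')|^2/4\}$. The integral of this kernel in either variable is at most $CR^{d-j}$, and Schur's test applies. ∎

Taking $y=\Gamma$ and using $W\le2R$ on the ball, we get, for all $z$,

$$|Y_zu|_R^2\le\int_{|t|\le R}|u^*|^2W\le CR^d\|u\|^2. \tag{14}$$

Call $\omega\in\mathbb R^d$ *regular* if $|\omega\cdot\Gamma'|+|\omega\cdot\Gamma''|$ does not vanish on $\mathbb T$. The regular vectors form an open cone. Under C1, every nonzero vector is regular.

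**Lemma 4.2.** *(i) If $\mathcal D$ is a compact set of regular unit vectors, then $W(t)\ge c(1+|t|)$ whenever $t/|t|\in\mathcal D$.*

*(ii) We always have $\sigma_R^2\le CR^d\|g\|^2$. Under A4 and A6, $\sigma_R^2\le C$.*

*Proof.* (i) We may assume that $|t|\ge1$. Let $\omega=t/|t|$, and let $4c_0>0$ be a lower bound for $|\omega\cdot\Gamma'|+|\omega\cdot\Gamma''|$ on $\mathcal D\times\mathbb T$. If $|k|\le c_0|t|$, the phase $\phi(\theta)=\omega\cdot\Gamma(\theta)+k\theta/|t|$ satisfies $|\phi'|+|\phi''|\ge3c_0$, and $\phi'',\phi'''$ are uniformly bounded. Hence $[0,2\pi]$ splits into a bounded number of intervals, on each of which $|\phi'|\ge c_0$ or $|\phi''|\ge c_0$. Integration by parts in the first case, and van der Corput's lemma (Stein (1993), Chapter VIII) in the second, give $|e_k^*(t)|^2\le C/|t|$.

If $|k|>c_0|t|$, then $w_k\le C/|t|$. Since $\sum w_k<\infty$ and $\sum|e^*_k|^2=1$, we conclude that $1/W(t)\le C/|t|$.

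(ii) The first bound follows from (14). Under A4, the Cauchy–Schwarz inequality gives
$$W|g^*|^2\le\sum_k|\langle g,e_k\rangle|^2/w_k\le C.$$
Under A6, the density of $Z$ is at most $A_1\|g\|_\infty$. By Plancherel's formula,
$$\mathbb E(Y_Zg,\psi)_R^2\le\mathbb E\Big|\int_{|t|\le R}e^{it\cdot Z}\,\overline{g^*}\,\psi W\,dt\Big|^2\le C\int_{|t|\le R}|g^*|^2\psi^2W^2\le C|\psi|_R^2.\qquad∎$$

**Lemma 4.3.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centred vectors in a Euclidean space of dimension at most $n^2$, with $|\zeta_i|\le M$ and covariance $\Sigma$. Let $\Sigma^\circ=n^{-1}\sum\zeta_i\otimes\zeta_i$. With probability at least $1-5n^{-3}$,*
$$\Big|\frac1n\sum\zeta_i\Big|\le\frac{4V(\Sigma)}{\sqrt n}+\frac{CM\ln n}{n},$$
$$V(\Sigma)\le\sqrt2\,V(\Sigma^\circ)+\frac{CM\ln n}{\sqrt n},\qquad V(\Sigma^\circ)\le CV(\Sigma)+\frac{CM\ln n}{\sqrt n},$$
*where $C$ is a numerical constant.*

*Proof.* Bousquet's (2002) form of Talagrand's inequality implies that, with probability at least $1-e^{-y}$,
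$$\Big|\frac1n\sum\zeta_i\Big|\le2\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{2y\|\Sigma\|_{\rm op}/n}+2My/n .$$
The choice $y=3\ln n$ gives the first bound.

Let $S$ be a sum of independent nonnegative $j\times j$ matrices of norm at most $M^2$. If $j=1$, Chernoff's bound gives $\mathbb P(S<\mathbb ES/2-M^2y)\le e^{-y}$. Apply this with $y=3\ln n$ to $\sum|\zeta_i|^2$, and to the sum of the squared coordinates of the $\zeta_i$ along a leading eigenvector of $\Sigma$. This gives the second bound.

For any $j$, the matrix Chernoff bound (Tropp (2012), Theorem 1.1) implies
$$\mathbb P\big(\|S\|_{\rm op}>e^2\|\mathbb ES\|_{\rm op}+M^2y\big)\le je^{-y}.$$
Applying it with $y=5\ln n$ to $\sum|\zeta_i|^2$ and to $n\Sigma^\circ$ gives the third bound. ∎

### 4.2. Proof of Theorem 3.1: the risk bound

Since $\|\tilde g\|\le\sqrt n$, we may assume that $n$ exceeds a constant depending on $\Gamma$ and on the bound for $\|g\|$. Write $b_m=\|g-g_m\|$.

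**1) An event of large probability.** For $j=1,2$, let $\xi_j(t)$ be the empirical characteristic function of the $j$-th half of the sample, minus its expectation. Hoeffding's inequality gives $\mathbb P(|\xi_j(t)|^2>24\ln n/n)\le4n^{-6}$ for each $t$. By Fubini's theorem and Markov's inequality, with probability at least $1-Cn^{-3}$, the two sets
$$\{|t|\le n^{1/d}:|\xi_j(t)|^2>24\ln n/n\}$$
have measure at most $n^{-2}$. Now $(T_j-T)u=\operatorname{Im}(\xi_j\overline{u^*})$, with $|\xi_j|\le2$ and $|u^*|\le\|u\|$. So, by (14), on this event,

$$|(T_j-T)u|_R^2\le C\,\frac{R^d\ln n}{n}\,\|u\|^2\quad\text{for all }u\text{ and all }1\le R\le n^{1/d}. \tag{15}$$

Given the first half of the sample, the vectors $\zeta_i=\mathsf P_RY_{Z_i}g$, $i>n$, are i.i.d. They are centred because $Tg=0$. They lie in a space of dimension at most $2N+1$, and $|\zeta_i|_R\le M=CR^{d/2}$. Their conditional covariance $\Sigma_R$ satisfies

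$$V(\Sigma_R)^2\le(2N+1+\ln n)\sigma_R^2\le C(R+\ln n)\sigma_R^2. \tag{16}$$

Let $\Omega$ be the event on which (15) holds and the conclusions of Lemma 4.3 hold for these vectors, for every integer $R\le n^{1/d}$. Then $\mathbb P(\Omega^c)\le Cn^{-2}$, so $\Omega^c$ contributes at most $C/n$ to the risk. From now on we work on $\Omega$.

**2) The error of one estimator.** Let $p=(m,R)$ be admissible. For $v\in S_N$ with integral zero, put $Q(v)^2=|T_1v|_R^2+\hat\lambda_p\|\Pi_mv\|^2$. Either $\|\Pi_mv\|>\|v\|/2$, or (8) applies. In both cases,
$$Q(v)^2\ge\hat\lambda_p\|v\|^2/4 .$$
By (15) and admissibility, $|(T_2-T_1)v|_R\le CQ(v)/\sqrt{\ln n}\le Q(v)/2$. Consequently
$$(T_1v,T_2v)_R+\hat\lambda_p\|\Pi_mv\|^2\ge Q(v)^2/2,$$
and the system (9) is not singular.

Take $v=\hat g_p-g_N$, and use (9) with $u=v$. We obtain
$$\tfrac12Q(v)^2\le-(T_1v,T_2g_N)_R-\hat\lambda_p\langle\Pi_mv,\Pi_mg_N\rangle\le Q(v)\big(|\mathsf P_RT_2g_N|_R+\hat\lambda_p^{1/2}b_m\big).$$
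By (3), $|T_2(g-g_N)|_R\le CR^{(d+1)/2}n^{-2}$, which is at most $C(\hat\lambda_p/n)^{1/2}$. Since $\|g-g_N\|\le b_m$, it follows that
$$\|\hat g_p-g\|\le5b_m+4\hat\lambda_p^{-1/2}|\mathsf P_RT_2g|_R+Cn^{-1/2}.$$
Admissibility gives $M\ln n\le C(n\hat\lambda_p)^{1/2}$. Hence, by Lemma 4.3,

$$\|\hat g_p-g\|\le5b_m+\frac{16\,V(\Sigma_R)}{(n\hat\lambda_p)^{1/2}}+\frac C{\sqrt n}. \tag{17}$$

**3) The penalty.** The map $(\zeta_i)\mapsto V(n^{-1}\sum\zeta_i\otimes\zeta_i)$ is a norm, bounded by $(1+\ln n)^{1/2}\max_i|\zeta_i|_R$. Therefore, by (14) and admissibility,
$$\frac{|V(\hat\Sigma_p)-V(\Sigma_R^\circ)|}{(n\hat\lambda_p)^{1/2}}\le\frac{C\|\hat g_p-g\|}{\sqrt{\ln n}} .$$
Insert this and the second bound of Lemma 4.3 in (17). For large $n$, the term in $\|\hat g_p-g\|$ on the right has a coefficient at most $1/2$ and can be absorbed. As $32\sqrt2<50$, we get the first inequality below. The second follows from the last display, the third bound of Lemma 4.3 and (17):

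$$\|\hat g_p-g\|\le\beta_m+\operatorname{pen}(p),\qquad \operatorname{pen}(p)\le C\Big(\beta_m+\frac{V(\Sigma_R)}{(n\hat\lambda_p)^{1/2}}\Big). \tag{18}$$

Here $\beta_m=10b_m+Cn^{-1/2}$, which is nonincreasing in $m$.

**4) The selection.** Let $p=(m,R)$ satisfy $\lambda(m,R)\ge4R^d(\ln n)^2/n$. By (15), $\hat\lambda_p\ge\lambda(m,R)/4$, so $p$ is admissible. By (18),
$$\operatorname{crit}(\hat p)\le\operatorname{crit}(p)\le2\beta_m+2\operatorname{pen}(p).$$
Write $\hat p=(\hat m,\hat R)$. If $\hat m\ge m$, then $\|\hat g_{\hat p}-g\|\le\beta_m+\operatorname{crit}(\hat p)$. If $\hat m<m$, then $\|\hat g_{\hat p}-\hat g_p\|\le\operatorname{crit}(\hat p)+\operatorname{pen}(p)$. In both cases,
$$\|\hat g_{\hat p}-g\|\le3\beta_m+4\operatorname{pen}(p).$$
The final projection does not increase the error, because $\|g\|\le\sqrt n$. Together with (16) and (18), this proves (13). ∎

### 4.3. Proof of Theorem 3.2: stability

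Fix $u\in\mathcal C_m$ and put $F_0(a,b)=g(a)u(b)-g(b)u(a)$. Under C2, let $F=F_0$. Under C1, the chord map is invariant under the involution $\iota(a,b)=(b+\pi,a+\pi)$, and we let
$$F=\tfrac12(F_0+F_0\circ\iota),\quad\text{that is,}\quad F(a,b)=\tfrac12\big(F_0(a,b)-F_0(a+\pi,b+\pi)\big).$$
In both cases,

$$2i\Psi_u(t)=\int e^{it\cdot\Delta}F\,d\mu^{\otimes2}. \tag{19}$$

Moreover $|F(a,b)|\le\|g\|_\infty(h(a)+h(b))$ for some $h\ge0$ with $\|h\|\le1$.

**1) Good pairs.** Under C1, let $\mathcal O=\{(a,b):\sin(a-b)\ne0\}$. For $s\in\mathcal O$, the only pairs with chord $\Delta(s)$ are the two distinct pairs $s$ and $\iota s$.

Under C2, let $\mathcal O$ be the set of simple pairs $(a,b)$ such that $\Gamma'(a)$ and $\Gamma'(b)$ are independent and some regular vector is orthogonal to both. This set is open, because an immersion is locally one-to-one, $\mathbb T^2$ is compact, and the regular vectors form an open set.

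In both cases $\mathcal O$ is invariant under the exchange of $a$ and $b$. We claim that *for every $b$, $(a,b)\in\mathcal O$ for almost every $a$.* This is clear under C1.

Under C2, let $y$ be the orthogonal projection of $\Gamma$ on the hyperplane $\mathcal H=\Gamma'(b)^\perp$. As $\Gamma$ is not planar, $y$ is not contained in a line. By analyticity, $y'$ and $y''$ are independent outside a finite set $I$. In particular, $\Gamma'(a)$ and $\Gamma'(b)$ are independent for $a\notin I$. Consider the manifold of dimension $d-1$
$$\mathcal N=\{(a,\omega):a\notin I,\ \omega\in\mathcal H,\ \omega\cdot y'(a)=0\}.$$
The projection $(a,\omega)\mapsto\omega$ is a local diffeomorphism from $\mathcal N$ to $\mathcal H$ exactly where $\omega\cdot y''(a)\neq0$, hence almost everywhere on $\mathcal N$.

A vector of $\mathcal H$ which is not regular is either a critical value of this projection, or is orthogonal to $y'(a)$ and $y''(a)$ for some $a\in I$. These two vectors are not both zero, since $\Gamma'(a)$ and $\Gamma''(a)$ are independent. By Sard's theorem, the non-regular vectors thus form a null subset of $\mathcal H$. Their preimage is then null in $\mathcal N$. By Fubini's theorem, for almost every $a$, some regular vector is orthogonal to $\Gamma'(a)$ and $\Gamma'(b)$. With C2, this proves the claim.

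**2) A local inequality.** Let $s_0\in\mathcal O$. Under C2, choose a regular unit vector $\omega$ orthogonal to both tangents at $s_0$. Choose $\eta\le1/6$ such that the closed ball of centre $\omega$ and radius $3\eta$ consists of regular vectors. Under C1, take $\omega=0$ and $\eta=1/6$. Let $U$ be the ball of centre $\omega$ and radius $\eta$.

**Lemma 4.4.** *There are a neighbourhood $\mathcal V$ of $s_0$ and a constant $C$, not depending on $g$ or $u$, such that for every smooth $H$ supported in $\mathcal V$ and every $\rho\ge1$,*

$$\Big|\int HF\,d\mu^{\otimes2}\Big|\le C\rho^{1-d/2}\|H\|\,\|\Psi_u\|_{L^2(\rho U)}+\frac C\rho\big(\|H\|+\|\nabla H\|\big)\|F\|. \tag{20}$$

*Proof.* Let $\kappa\ge0$ be smooth and supported in $U$, with $\kappa(\omega)>0$. The function $k(z)=\int\kappa(t)e^{it\cdot z}dt$ is in the Schwartz class. Let $J_s$ be the $d\times2$ Jacobian matrix of $\Delta$, which has rank two on $\mathcal O$. By Fourier inversion in the range of $J_s$,
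$$r(s):=\frac1{4\pi^2}\int_{\mathbb R^2}k(J_sy)\,dy=\det(J_s^\top J_s)^{-1/2}\int_{\ker J_s^\top}\kappa,$$
where the last integral is $\kappa(0)$ if $d=2$. Since $\omega\in\ker J_{s_0}^\top$, the function $r$ is smooth and positive near $s_0$.

Take open discs $\mathcal V\subset\mathcal V'$ centred at $s_0$, with radii in the ratio $1/2$, such that the closure of $\mathcal V'$ lies in $\mathcal O$. Choose them so small that $r$ is bounded below on $\mathcal V'$, and that

$$|\Delta(s')-\Delta(s)-J_{s'}(s'-s)|\le\tfrac12|J_{s'}(s'-s)|\quad\text{for }s,s'\in\mathcal V'. \tag{21}$$

Under C1, require also that $\mathcal V'\cap\iota\mathcal V'=\emptyset$. Put $H_1=H/r$ and
$$\tilde H(s')=\rho^2\int k\big(\rho(\Delta(s')-\Delta(s))\big)H_1(s)\,\mu^{\otimes2}(ds).$$
By (19),
$$\int\tilde HF\,d\mu^{\otimes2}=2i\rho^{2-d}\int\kappa(t/\rho)\,\Psi_u(t)\Big(\int e^{-it\cdot\Delta}H_1\,d\mu^{\otimes2}\Big)dt .$$
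By (21), Lemma 4.1 applies to $\Delta$ on $\mathcal V$. With the Cauchy–Schwarz inequality, it bounds the last expression by the first term of (20).

It remains to compare $\tilde H$ with $H$. For $s'\in\mathcal V'$, work in the chart of the disc, extend $H_1$ by zero, and substitute $s=s'-y/\rho$. By Taylor's formula, (21) and the rapid decay of $\nabla k$, we have for $s\in\mathcal V$
$$\big|k\big(\rho(\Delta(s')-\Delta(s))\big)-k(J_{s'}y)\big|\le C\rho^{-1}(1+|y|)^{-3}.$$
Using the definition of $r$, we obtain
$$|\tilde H(s')-H(s')|\le\frac C\rho\int\frac{|H_1(s'-y/\rho)|}{(1+|y|)^3}dy+C\int\frac{|H_1(s'-y/\rho)-H_1(s')|}{(1+|y|)^4}dy .$$
Since $\|H_1(\cdot-y/\rho)-H_1\|\le|y|\,\|\nabla H_1\|/\rho$, Minkowski's inequality gives
$$\|(\tilde H-H)\mathbf 1_{\mathcal V'}\|\le C\rho^{-1}(\|H\|+\|\nabla H\|).$$

Under C2, $|\Delta(s')-\Delta(s)|$ is bounded below for $s\in\mathcal V$ and $s'\notin\mathcal V'$, by compactness. Hence $|\tilde H|\le C\|H\|/\rho$ outside $\mathcal V'$, and (20) follows.

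Under C1, the same bound holds outside $\mathcal V'\cup\iota\mathcal V'$, and both $\tilde H$ and $F$ are invariant under $\iota$. So $\int\tilde HF$ differs from $2\int HF$ by at most the second term of (20), which concludes the proof. ∎

**3) A lower bound for $\Psi_u$.** Let $\tau>0$. The functions $b\mapsto\mu\{a:\operatorname{dist}((a,b),\mathcal O^c)\le x\}$ are upper semicontinuous. By step 1, they decrease to zero as $x\downarrow0$, and by Dini's theorem they do so uniformly. The same is true with $a$ and $b$ exchanged. There is therefore a smooth function $\chi$ with values in $[0,1]$, compactly supported in $\mathcal O$, such that the integral of $1-\chi$ in either variable is everywhere at most $\tau$.

Cover the support of $\chi$ by finitely many neighbourhoods given by Lemma 4.4. Let $\mathcal U$ be the union of the corresponding balls $U$.

Let $v\in S_m$, and let $\varphi$ be either the constant 1 or a function $\theta\mapsto\cos(j\theta+\theta_0)$ with $1\le j\le m$. Split $\varphi(a)v(b)$ into its products with $\chi$ and with $1-\chi$. To the first, apply a partition of unity and (20), using $\|v'\|\le m\|v\|$. To the second, apply the pointwise bound on $F$ and Schur's test. This gives

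$$\Big|\int\varphi(a)v(b)F(a,b)\,d\mu^{\otimes2}\Big|\le\Theta\|v\|,\qquad \Theta=C_\tau\rho^{1-d/2}\|\Psi_u\|_{L^2(\rho\,\mathcal U)}+C_\tau\frac m\rho+2\tau\|g\|_\infty. \tag{22}$$

On the other hand,
$$\int\varphi(a)v(b)F_0(a,b)\,d\mu^{\otimes2}=\langle\varphi,g\rangle\langle v,u\rangle-\langle\varphi,u\rangle\langle v,g\rangle .$$
Under C2, take $\varphi=1$ and $v=u_m$. Since $u$ has integral zero, we get $\|u_m\|\le\Theta$.

Under C1, the integrals against $F$ and $F_0$ agree when $\varphi(a)v(b)$ changes sign under $(a,b)\mapsto(a+\pi,b+\pi)$. Write $u_m=v_o+v_e$, where $v_o$ contains the odd frequencies and $v_e$ the even ones. The choice $\varphi=1$, $v=v_o$ gives $\|v_o\|\le\Theta$.

By (4), $\sum_{k\text{ odd}}|\langle g,e_k\rangle|^2\ge\nu^2/4$, while the frequencies above $m_0$ contribute at most $Am_0^{-2\alpha}$. For a suitable $m_0$ depending on $\alpha,A,\nu$, there is thus an odd $j\le m_0$ with $|\langle g,e_j\rangle|\ge c$. Choose $\theta_0$ so that $\langle\varphi,g\rangle=|\langle g,e_j\rangle|$, and take $v=v_e$. Since $|\langle\varphi,u\rangle|\le\|v_o\|$, we get $c\|v_e\|\le\Theta+\|g\|\,\|v_o\|$.

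In both cases $\sqrt3/2\le\|u_m\|\le C_0\Theta$, where $C_0$ does not depend on $\tau$. Fix $\tau$ such that $2C_0\tau\|g\|_\infty\le1/4$ on the whole class (4). Then fix an integer $K\ge2$ such that $2C_0C_\tau/K\le1/4$, and put $\rho=Km/2$. We conclude that

$$\int_{\rho\,\mathcal U}\Psi_u^2\ge c\rho^{d-2}\quad\text{for all }u\in\mathcal C_m. \tag{23}$$

Let $L$ be the diameter of the curve. We shall use that $\Psi_u$ is the Fourier transform of a measure of total variation at most one, supported in the ball of radius $L$. In particular, its directional derivatives of order $j\ge0$ are bounded by $L^j$.

**4) Errors satisfying A5.** We use the theorem of Logvinenko and Sereda (see Kovrijkine (2001)). It states that, for $E$ as in A5, $\int|G|^2\le C\int_E|G|^2$ for every $G\in L^2(\mathbb R^d)$ with spectrum in a given ball. The constant depends only on $d$, $\ell$ and the radius of that ball.

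Let $U$ be one of the balls forming $\mathcal U$. Let $U'$ and $U''$ be the concentric balls with twice and three times its radius. Let $\vartheta$ be the convolution of $\mathbf 1_{\rho U'}$ with a fixed Schwartz function having integral one and spectrum in the unit ball. Then $|\vartheta|\le C$. For large $\rho$, we have $|\vartheta|\ge1/2$ on $\rho U$, and the integral of $|\vartheta|^2$ outside $\rho U''$ is at most $C/\rho$. The theorem, applied to $G=\vartheta\Psi_u$, gives
$$\int_{\rho U}\Psi_u^2\le C\int_{E\cap\rho U''}\Psi_u^2+\frac C\rho .$$
By (23), for large $m$, one of the sets $E\cap\rho U''$ therefore carries an integral of $\Psi_u^2$ at least $c\rho^{d-2}$.

This set lies in $\{|t|\le Km\}$, and $W\ge c(1+|t|)$ on it by Lemma 4.2. As $\gamma\ge1/2$, it follows that
$$W\,(f_\varepsilon^*)^2\ge c\,m^{1-2\gamma}\exp\{-Cm^\delta\}$$
on this set. By (6), this proves assertion 2).

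**5) Arbitrary symmetric errors.** We extrapolate from a neighbourhood of the origin, a device used in deconvolution by Meister (2007). By (23), there is $t_0$ with $|t_0|\le2\rho$ and $|\Psi_u(t_0)|\ge c/\rho$.

Let $J=\lceil2e^2(L+1)\rho\rceil$. Interpolate the function $x\mapsto\Psi_u(xt_0/|t_0|)$ by a polynomial at the nodes $jr_0/(2J)$, $1\le j\le J$. At $x=|t_0|$, the interpolation error is at most $(2\rho L)^J/J!\le e^{-J}$. For large $m$, this is less than half of $|\Psi_u(t_0)|$. At the same point, each Lagrange polynomial is bounded by $(4\rho J/r_0)^J$.

Hence $|\Psi_u|\ge\exp\{-Cm\ln m\}$ at some point of norm at most $r_0/2$. Since $\Psi_u$ is $L$-Lipschitz, the integral of $\Psi_u^2$ over $\{|t|\le r_0\}$ has a lower bound of the same form. On that ball $W(f^*_\varepsilon)^2\ge1/8$, which proves assertion 1). ∎

### 4.4. Proof of Corollary 3.1

We apply (13) with $R=Km$, and use $\|g-g_m\|^2\le Am^{-2\alpha}$. It suffices to consider large $n$.

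In the ordinary smooth case, take $m=\lceil n^{1/(2\alpha+2\gamma+2-d)}\rceil$. Since $2\alpha>d-1$, we have $m^{2\gamma+1}(\ln n)^2=o(n)$. As $2\gamma+1>d$, the pair $(m,Km)$ is a model, and by Theorem 3.2 it is allowed in (13). By Lemma 4.2, its variance term is at most $Cm^{2\gamma+2-d}/n\le Cm^{-2\alpha}$.

In the two other cases, take $m=\lfloor c_1(\ln n)^{1/\delta}\rfloor$ and $m=\lfloor c_1\ln n/\ln\ln n\rfloor$ respectively. For $c_1$ small enough, Theorem 3.2 gives $\lambda(m,Km)\ge n^{-1/4}$, so the model is allowed. Since $\sigma_R^2\le CR^d$, the variance term is $O(n^{-1/2})$, and the bias determines the rate. ∎

### 4.5. Proof of Theorem 3.3: the lower bounds

Let $\mathcal Ku(z)=\int f_\varepsilon(z-\Gamma(\theta))u(\theta)\mu(d\theta)$, so that $Z$ has density $\mathcal Kg$. By Plancherel's formula,

$$\int|\mathcal Ke_k|^2=(2\pi)^{-d}\int|f_\varepsilon^*|^2|e_k^*|^2. \tag{24}$$

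Let $k\ge2$. By (2), for a small $c_2>0$, the region $|t|\le c_2k$ contributes at most $Ce^{-ck}$ to (24).

We perturb the density $g^\circ=1+\nu\cos\theta$. It is at least $1/2$, its Sobolev sum is at most $A/2$, and $\|g^\circ-g^\circ(\cdot+\pi)\|\ge\nu$. The last property is preserved when frequencies $|k|\ge2$ are added.

**Case 1).** Applying Lemma 4.1 on dyadic annuli in (24) gives $\int|\mathcal Ke_k|^2\le Ck^{d-1-2\gamma}$. Outside a large ball, $\lceil\gamma\rceil$ integrations by parts in $\theta$ give $|\mathcal Ke_k|\le Ck^{-\gamma}\mathcal K1$. On that ball, $\mathcal K1$ is bounded below. Therefore
$$\int\frac{|\mathcal Ke_k|^2}{\mathcal K1}\le Ck^{d-1-2\gamma}.$$
Let $m=\lceil n^{1/(2\alpha+2\gamma+2-d)}\rceil$, and consider the functions
$$g^\circ+c_3m^{-\alpha-1/2}\sum_{m<k\le2m}x_k\cos k\theta,\qquad x\in\{0,1\}^m .$$
For $c_3$ small, they are at least $1/4$ and belong to $\mathcal S_\alpha(A,\nu)$. If two vectors $x$ differ in one coordinate, the $\chi^2$ divergence between the corresponding laws of $Z$ is at most $Cm^{-2\alpha-1}m^{d-1-2\gamma}\le C/n$. The divergence between the laws of the samples is then bounded. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives $\mathcal R_n\ge cm^{-2\alpha}$.

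**Cases 2) and 3).** In case 2), (24) is at most $C\exp\{-ck^\delta\}$.

In case 3), let $D$ be the degree of $\Gamma$ and fix $\beta\in(1/\delta,1)$. Shifting the contour by any $y>0$ gives $|e_k^*(t)|\le\exp\{C|t|e^{Dy}-ky\}$. For $|t|\le k^\beta$, choose $e^{Dy}=k^{1-\beta}$. For $|t|>k^\beta$, use $|e_k^*|\le1$ and the decay of $f^*_\varepsilon$. Since $\beta\delta>1$, (24) is at most $C\exp\{-ck\ln k\}$.

If $\varepsilon$ has a moment of order $s>0$, then for large $x$,
$$\int|\mathcal Ke_k|\le Cx^{d/2}\Big(\int|\mathcal Ke_k|^2\Big)^{1/2}+Cx^{-s}.$$
After optimizing in $x$, the two bounds above hold for $\int|\mathcal Ke_k|$, with a smaller $c$. Hence $\int|\mathcal Ke_k|\le1/(2n)$ for $k=\lceil C(\ln n)^{1/\delta}\rceil$ in case 2), and for $k=\lceil C\ln n/\ln\ln n\rceil$ in case 3).

For $c_3$ small, $g^\circ$ and $g^\circ+c_3k^{-\alpha}\cos k\theta$ belong to $\mathcal S_\alpha(A,\nu)$. The total variation distance between the laws of the two samples is at most $1/2$. Le Cam's two-point bound gives $\mathcal R_n\ge ck^{-2\alpha}$. ∎

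### 4.6. Proof of Proposition 2.1

We use the parametric transversality theorem in the following form. Let $G(s,P)\in\mathbb R^j$ be smooth, with $s$ in a manifold of dimension $l$, and suppose that $P\mapsto G(s,P)$ is affine and onto for each $s$. Then, for almost every $P$, the set $\{s:G(s,P)=0\}$ is a submanifold of dimension $l-j$. In particular it is empty if $l<j$, and at most countable if $l=j$.

Surjectivity below always follows from Hermite interpolation: trigonometric polynomials of degree at most 3 can satisfy any seven conditions on values and successive derivatives at distinct points. Write $\Gamma=\Gamma_0+P$.

Consider the equation $\Gamma(a)=\Gamma(b)$ with $a\ne b$, and the equation $x_1\Gamma'(a)+x_2\Gamma''(a)=0$ with $x_1^2+x_2^2=1$. Each has $l=2<d$, so for almost every $P$ neither has a solution. For almost every $P$, four fixed points of the curve are also affinely independent, so the curve is not planar.

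Now suppose that $\Delta(a,b)=\Delta(a',b')$, with $a\ne b$ and $(a',b')\ne(a,b)$. Since $\Gamma$ is one-to-one, either the four points are distinct, or exactly one of the coincidences $a=b'$, $a'=b$ occurs. With a coincidence, $l=3\le d$, and there are at most countably many solutions.

The solutions with four distinct points form a manifold $\mathcal M$ of dimension $4-d$, which is at most countable if $d\ge4$. If $d=3$, it is a curve. At a point of $\mathcal M$ where $b$ is not a local coordinate, there is a unit vector $x\in\mathbb R^3$ such that
$$\Delta(a,b)=\Delta(a',b'),\qquad x_1\Gamma'(a)-x_2\Gamma'(a')+x_3\Gamma'(b')=0 .$$
This system involves four values and three derivatives, and has $l=j=6$. So there are at most countably many such points. Every other point of $\mathcal M$ is isolated in its level set of $b$.

Thus, for almost every $P$ and for every $b$, the pair $(a,b)$ is simple for all but countably many $a$. ∎

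## References

Agmon, S. and Hörmander, L. (1976). Asymptotic properties of solutions of differential equations with simple characteristics. *J. Analyse Math.* 30, 1–38.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 495–500.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11, 309–340.

Capitao-Miniconi, J. and Gassiat, E. (2023). Deconvolution of spherical data corrupted with unknown noise. *Electron. J. Stat.* 17. arXiv:2203.00654.

Comte, F. and Taupin, M.-L. (2003). Adaptive density deconvolution for circular data. Preprint.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. Ser. B* 78, 231–252.

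Efromovich, S. (1997). Density estimation for the case of supersmooth measurement error. *J. Amer. Statist. Assoc.* 92, 526–535.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 303–323.

Goldenshluger, A. (2002). Density deconvolution in the circular structural model. *J. Multivariate Anal.* 81, 360–375.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39, 1608–1632.

Hayes, M. H., Lim, J. S. and Oppenheim, A. V. (1980). Signal reconstruction from phase or magnitude. *IEEE Trans. Acoust. Speech Signal Process.* 28, 672–680.

Johannes, J. and Loizeau, X. (2021). Data-driven aggregation in circular deconvolution. arXiv:2102.01037.

Johannes, J. and Schwarz, M. (2013). Adaptive circular deconvolution by model selection under unknown error distribution. *Bernoulli* 19, 1576–1611.

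Kovrijkine, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* 129, 3037–3047.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* 16, 63–76.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
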